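# Kernel sum-of-squares learning with integral terms: a representer theorem and its optimal dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel sum-of-squares (kSoS) functions are non-negative by construction and can be integrated in closed form, which makes them natural models for densities and intensities. Their representer theorems, however, do not allow the integral to appear in the loss or in a constraint. We extend the joint representer theorem of Allain and Da Veiga (2026) to lower semi-continuous, possibly non-convex losses that depend on $n$ evaluations and $m$ integrals of each kSoS function. Under a monotonicity condition on the loss, or a sharp condition on the penalty, some solution is a finite sum of squares whose terms solve linear equations determined by the sample and a few multipliers. We then determine the size of a dictionary that serves all spectral penalties and all losses non-decreasing in the integrals, up to an error $\varepsilon$ on these integrals. The optimal worst-case order is $n\log^{2m}(1/\varepsilon)$. For one integral the optimal size is asymptotically $n\log^2(1/\varepsilon)/(4\pi^2)$, and the Matérn 1/2 kernel attains it. One equality constraint can be handled at the same rate, whereas two may require a power of $1/\varepsilon$. As an application, we obtain a normalized kSoS density estimator that converges root-exponentially to the infinite-dimensional one.

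*Keywords:* kernel sum-of-squares, representer theorem, density estimation, rational approximation

## 1 Introduction

Many non-negative functions in statistics come with a requirement on their integral. A density has unit mass, the likelihood of a Poisson process contains its integrated intensity, and a prediction band is judged by its average size. Such terms depend on the function over its whole domain, so they cannot be read from its values on a sample.

The kernel sum-of-squares (kSoS) model of Marteau-Ferey et al. (2020) is well suited to these tasks. It writes a function as a positive quadratic form on a reproducing kernel Hilbert space (RKHS), and both values and integrals are linear in the underlying operator. Allain and Da Veiga (2026) proved a representer theorem for learning several kSoS functions jointly with unconstrained ones.

That theorem is restricted to point evaluations. As its authors explain in their Section 4.1.3, the projection on the span of the data does not preserve an integral constraint. For density estimation they therefore follow Marteau-Ferey et al. (2020) and restrict the problem to this span, with no bound on the resulting error.

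In this paper we remove the restriction. Our contributions are the following.

- First, we prove an exact representer theorem for joint problems with integral terms. It reduces to the theorem of Allain and Da Veiga when there is no integral.
- Second, we construct dictionaries that depend on neither the loss nor the penalty and whose size is polylogarithmic in the accuracy, for every kernel.
- Third, we prove matching lower bounds: in order of magnitude for any number of integrals, and with the exact constant for one integral.
- Fourth, we extend the dual formulation and derive error bounds for intensity estimation, prediction bands and density estimation.

The results are theoretical, and we report no experiments. Section 2 recalls the framework and the closest earlier work. Section 3 states the main results and Section 4 applies them. All proofs are in Section 6.

## 2 Kernel sum-of-squares

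All Hilbert spaces are real and separable, and all kernels are measurable. Let $\mathcal H$ be an RKHS on $\mathcal X$ with kernel $k$ and feature map $\phi$. A bounded positive semi-definite (PSD) operator $\mathcal A$ defines the kSoS function
$$f_{\mathcal A}(x)=\langle\phi(x),\mathcal A\phi(x)\rangle .$$
A *spectral penalty* is given by $\Omega(\mathcal A)=\operatorname{Tr}h(\mathcal A)$ when $\mathcal A$ has an orthonormal eigenbasis, and by $+\infty$ otherwise. Here $h:\mathbb R_+\to\mathbb R_+$ is non-decreasing, lower semi-continuous and unbounded, with $h(0)=0$. The main example is the elastic net
$$\Omega(\mathcal A)=\lambda_1\operatorname{Tr}\mathcal A+\lambda_2\|\mathcal A\|_F^2. \tag{1}$$

Consider $p$ functions $g_l$ in RKHS $\mathcal H^g_l$ and $q$ PSD operators $\mathcal A_s$ on RKHS $\mathcal H^f_s$. The former are penalized by $R_l(\|g_l\|)$, with $R_l\ge0$ increasing, lower semi-continuous and coercive. The latter carry spectral penalties $\Omega_s$, with associated functions $h_s$.

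**Theorem 2.1** (Allain and Da Veiga 2026, Theorem 3.1). *Suppose that the loss is a lower semi-continuous function of the values $g_l(x_i)$ and $f_{\mathcal A_s}(x_i)$, $1\le i\le n$, and that the penalized objective is coercive. Then there is a minimizer for which each $g_l$, and the range of each $\mathcal A_s$, lies in the span of the corresponding features of $x_1,\dots,x_n$.*

Integral terms have been approached in three ways.

The first is to change the kernel. For a single square $u^2$ with a ridge penalty, Flaxman et al. (2017) merge $\int u^2$ into the RKHS norm and apply the classical representer theorem to the resulting *equivalent kernel*; see also Walder and Bishop (2017) and LeDuc (2026). This requires a known weight on the integral and a penalty that is quadratic in $u$. It does not cover (1) with $\lambda_2>0$.

The second is to discretize. Fanuel and Bardenet (2021) approximate a normalizing term by sampling, and Basteri et al. (2026) restrict the model to a mesh.

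The third is convex geometry. Boyer et al. (2019) allow arbitrary linear measurements and describe solutions through extreme points of the level sets of a convex penalty. This bounds the rank for the nuclear norm, but not for strictly convex penalties, and it does not provide a dictionary.

## 3 Representer theorem with integral terms

To each kSoS function we attach signed measures $\nu_{s1},\dots,\nu_{sm}$ with $\int k^f_s(x,x)\,d|\nu_{sj}|<\infty$, and we set
$$W_{sj}=\int\phi_s^f(x)\otimes\phi_s^f(x)\,d\nu_{sj}(x),\qquad \mathcal I_{sj}(\mathcal A_s)=\int f_{\mathcal A_s}\,d\nu_{sj}=\operatorname{Tr}(\mathcal A_sW_{sj}).$$
The operators $W_{sj}$ are trace class. We rescale the measures so that $\|W_{sj}\|\le1$. Our learning problem is to minimize
$$J(g,\mathcal A)=L\Big((g_l(x_i))_{l,i},\,(f_{\mathcal A_s}(x_i))_{s,i},\,(\mathcal I_{sj}(\mathcal A_s))_{s,j}\Big)+\sum_{l=1}^pR_l(\|g_l\|)+\sum_{s=1}^q\Omega_s(\mathcal A_s). \tag{2}$$
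The loss may take the value $+\infty$, so it can encode constraints.

**Assumption 3.1.** *The loss $L$ is lower semi-continuous with values in $\mathbb R\cup\{+\infty\}$, and the penalties are as in Section 2. The objective $J$ is finite somewhere, and its sublevel sets are bounded in the RKHS and operator norms.*

**Assumption 3.2.** *For each $s$, at least one of the following holds.*

*(a) The measures $\nu_{sj}$ are non-negative and $L$ is non-decreasing in each $\mathcal I_{sj}$.*

*(b) The function $h_s$ is locally Lipschitz on $(0,\infty)$ and $\liminf_{\sigma\downarrow0}h_s(\sigma)/\sigma>0$.*

Case (a) allows every spectral penalty and is automatic when $m=0$. Case (b) allows every loss, including equality constraints, and holds for (1) when $\lambda_1>0$.

We drop the index $s$ when a single kSoS function is under discussion. Let $\mathcal H_n=\operatorname{span}\{\phi(x_1),\dots,\phi(x_n)\}$, and let $W_t=\sum_jt_jW_j$ for $t\in\mathbb R^m$. When $\mathrm{Id}+W_t$ is invertible, the equivalent kernel is
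$$k_t(\cdot,x)=(\mathrm{Id}+W_t)^{-1}\phi(x).$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, Problem (2) has a solution with $g_l^\star=\sum_i\gamma_{li}k^g_l(\cdot,x_i)$ in which every kSoS operator has finite rank:*
$$\mathcal A^\star=\sum_{a=1}^ru_a\otimes u_a,\qquad f_{\mathcal A^\star}=\sum_{a=1}^ru_a^2 .$$
*If $m=0$, all $u_a$ lie in $\mathcal H_n$. If $m\ge1$, each operator has an associated vector $\theta\in\mathbb R^m\setminus\{0\}$ such that every $u_a$ either lies in $\mathcal H_n$ or satisfies*
$$\mu_au_a+W_\theta u_a=\sum_{i=1}^nc_{ai}\,k(\cdot,x_i) \tag{3}$$
*for some real numbers $\mu_a$ and $c_{ai}$. In case (a) one can take $r\le n$, $\theta\ge0$ and $\mu_a\ge0$.*

The proof, in Section 6.2, replaces the projection on $\mathcal H_n$ by rotations and contractions of $\mathcal H_n^\perp$. It needs neither convexity of the objective nor a constraint qualification.

If $\mu_a\neq0$ and $-\mu_a$ is not an eigenvalue of $W_\theta$, then (3) says that $u_a$ is a combination of the $n$ functions $k_{\theta/\mu_a}(\cdot,x_i)$. If $-\mu_a$ is a non-zero eigenvalue, (3) still confines $u_a$ to a finite-dimensional space. The degenerate value $\mu_a=0$ is excluded for $u_a\ne0$ when $\mathcal X$ is compact metric, $k$ is continuous and universal, and $\nu_\theta=\sum_j\theta_j\nu_j$ is non-atomic with full support. Indeed, (3) would then equate the measures $u_a\,d\nu_\theta$ and $\sum_ic_{ai}\delta_{x_i}$, which forces $u_a=0$.

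The condition at the origin in (b) is necessary.

**Proposition 3.1.** *Let $p=0$, $q=m=1$, and let $W$ be PSD of infinite rank. Suppose that $\liminf_{\sigma\downarrow0}h(\sigma)/\sigma=0$. Then, for a loss $L_0(f_{\mathcal A}(x_1),\dots,f_{\mathcal A}(x_n))+e^{-\mathcal I(\mathcal A)}$, no finite-rank operator with finite objective is a minimizer.*

The multipliers in (3) depend on the loss and on the penalty. To obtain a matrix problem in the way Theorem 2.1 does, one needs a space that is fixed in advance. Write $\sigma_1(\mathcal A)\ge\sigma_2(\mathcal A)\ge\cdots$ for the eigenvalues of $\mathcal A$.

**Definition 3.1.** *A finite-dimensional subspace $E\subset\mathcal H$ is an $\varepsilon$-dictionary if, for every PSD operator $\mathcal A$ of finite rank, there is a PSD operator $\mathcal B$ with range in $E$ such that, for all $i$, $a$ and $j$,*
$$f_{\mathcal B}(x_i)=f_{\mathcal A}(x_i),\qquad\sigma_a(\mathcal B)\le\sigma_a(\mathcal A),\qquad\mathcal I_j(\mathcal B)-\mathcal I_j(\mathcal A)\le\varepsilon\operatorname{Tr}\mathcal A. \tag{4}$$
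*It is a two-sided $\varepsilon$-dictionary of order $r$ if (4) can be achieved for all $\mathcal A$ of rank at most $r$, with $|\mathcal I_j(\mathcal B)-\mathcal I_j(\mathcal A)|$ in the last inequality. We denote by $N(\varepsilon)$ the least dimension of an $\varepsilon$-dictionary.*

Passing from $\mathcal A$ to $\mathcal B$ preserves the evaluations exactly and increases no spectral penalty. For instance, suppose that (a) holds for all $s$ and that $L$ is $\kappa$-Lipschitz in each integral. Restricting every operator to an $\varepsilon$-dictionary then raises the minimum of (2) by at most $\kappa m\varepsilon\sum_s\operatorname{Tr}\mathcal A_s^\star$.

**Theorem 3.2.** *Let the $m\ge1$ measures be non-negative, let $0<\varepsilon\le1/e$, and put $\ell=\log(1/\varepsilon)$. The following hold for every kernel and every sample.*

*(i) There is a set $\Theta\subset\mathbb R_+^m$ of at most $C_m\ell^{2m}$ points, depending only on $m$ and $\varepsilon$, such that $\operatorname{span}\{k_t(\cdot,x_i):t\in\Theta,\ i\le n\}$ is an $\varepsilon$-dictionary.*

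*(ii) If $m=1$, then $N(\varepsilon)\le n\,d(\varepsilon)$, where $d(\varepsilon)=\dfrac{\ell^2}{4\pi^2}+C\ell^{3/2}$ and $C$ is an absolute constant.*

*(iii) If $m=1$, there is for every $r$ a two-sided $\varepsilon$-dictionary of order $r$ with dimension at most $2r+n+2n\,d(\varepsilon)$.*

For comparison, the obvious dictionary for $m=1$ adds to $\mathcal H_n$ all eigenfunctions of $W$ with eigenvalue above $\varepsilon$. For the Matérn 1/2 kernel on an interval, their number is of order $\varepsilon^{-1/2}$.

The next result shows that (i) and (ii) are optimal and that (iii) does not extend to two integrals.

**Theorem 3.3.**

*(i) Let $k(x,y)=e^{-|x-y|}$ on $[0,1]$, let $m=1$ with $\nu$ uniform, and let $x_1,\dots,x_n\in(0,1)$ be distinct. Then*
$$\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}=\frac n{4\pi^2}.$$

*(ii) For all $n,m\ge1$, there are a kernel bounded by $1$, a sample of size $n$ and $m$ non-negative measures of mass at most $1$ such that $N(\varepsilon)\ge c_m\,n\log^{2m}(1/\varepsilon)$ for all small $\varepsilon$. The constant $c_m>0$ depends only on $m$.*

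*(iii) For every $0<\varepsilon\le1/12$, there are a kernel bounded by $1$ and two non-negative measures of mass at most $1$ for which every two-sided $\varepsilon$-dictionary of order $1$ has dimension at least $\frac12\lfloor(12\varepsilon)^{-1/3}\rfloor$.*

In particular, for the Matérn 1/2 kernel no finite-dimensional space satisfies (4) with $\varepsilon=0$.

The proofs, in Sections 6.3 and 6.4, use several known ideas. The reduction from operators to single functions is in the spirit of Ameur's (2003) theorem on Hilbert couples. Logarithmic parameter grids go back to Maday et al. (2002), and Cohen et al. (2023) obtained the exponent of Theorem 3.2(i) for high-contrast diffusion problems with a dyadic partition like ours. Theorem 3.2(ii) uses Zolotarev's rational functions. The clustered nodes in the proof of Theorem 3.3(i) are classical in rational approximation (Ganelius 1979).

Finally, the dual formulation of Allain and Da Veiga (2026, Theorem 3.2 and Corollary 6.1) extends by the same argument. It has $(p+q)n+qm$ variables, whatever the size of the dictionaries.

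**Proposition 3.2.** *Let $L$ be proper, convex and lower semi-continuous. Let $R_l(u)=\lambda^g_lu^2$ with $\lambda^g_l>0$, and let $\Omega_s$ be as in (1) with $\lambda_{s1}\ge0$ and $\lambda_{s2}>0$. Restrict the range of $\mathcal A_s$ to a closed subspace, possibly the whole space, with orthogonal projection $\Pi_s$. Suppose that $L$ is finite and continuous at the arguments of some admissible point with finite penalties. Then the minimum of (2) equals*
$$\max_{\alpha,\beta,\theta}\ -L^*(-\beta,-\alpha,\theta)-\sum_l\frac{\beta_l^\top\mathbf K^g_l\beta_l}{4\lambda^g_l}-\sum_s\frac{\|[M_s-\lambda_{s1}\mathrm{Id}]_+\|_F^2}{4\lambda_{s2}},$$
*where $L^*$ is the Fenchel conjugate, $\mathbf K_l^g$ is the kernel matrix, $[\cdot]_+$ is the positive part, and*
$$M_s=\Pi_s\Big(\sum_i\alpha_{si}\,\phi^f_s(x_i)\otimes\phi^f_s(x_i)-\sum_j\theta_{sj}W_{sj}\Big)\Pi_s.$$
*At a dual maximizer, the primal solution is $g_l^\star=\sum_i\beta_{li}k_l^g(\cdot,x_i)/(2\lambda_l^g)$ and $\mathcal A_s^\star=[M_s-\lambda_{s1}\mathrm{Id}]_+/(2\lambda_{s2})$.*

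## 4 Illustration on statistical learning problems

In this section $q=m=1$, $\nu$ is a probability measure, $k(x,x)\le1$, and $\Omega$ is given by (1) with $\lambda_1,\lambda_2>0$.

### 4.1 Intensity estimation and prediction bands

Consider a loss $L=L_0+b\,\mathcal I(\mathcal A)$, where $b\ge0$ and $L_0$ involves only evaluations. The Poisson likelihood corresponds to $L_0=-\sum_i\log f_{\mathcal A}(x_i)$. A joint example is obtained when $L_0$ enforces $(y_i-g(x_i))^2\le f_{\mathcal A}(x_i)$. This is a variant of the prediction band problem of Allain et al. (2025), with the band size averaged under $\nu$.

**Proposition 4.1.** *Let $J^\star(\lambda_1)$ be the infimum of (2) for such a loss, and let $J_E(\lambda_1)$ be the infimum when the range of $\mathcal A$ is restricted to an $\varepsilon$-dictionary $E$. Then*
$$J^\star(\lambda_1)\le J_E(\lambda_1)\le J^\star(\lambda_1+b\varepsilon).$$

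The restriction thus costs no more than a shift of $\lambda_1$ by $b\varepsilon$. The same dictionary works for all responses and all regularization parameters.

### 4.2 Density estimation

We now consider the problem left outside the scope of Theorem 2.1:
$$\min_{\mathcal A\succeq0}\ -\sum_{i=1}^n\log f_{\mathcal A}(x_i)+\Omega(\mathcal A)\quad\text{subject to}\quad\int f_{\mathcal A}\,d\nu=1. \tag{5}$$
Let $J_0<\infty$ be the objective at any feasible point, and put $\omega=2J_0+2n\log(2n/\lambda_1)$ and $\tau=\omega/\lambda_1$.

**Proposition 4.2.** *Problem (5) has a unique solution $\mathcal A^\star$. It has the form given in Theorem 3.1, and its rank is at most $r=n+\lfloor2\tau\rfloor$.*

*Let $\varepsilon\le\min(1/e,1/(2\tau))$, and let $\widehat{\mathcal A}$ solve (5) on the dictionary of Theorem 3.2(iii), whose dimension is at most $3n+4\tau+2n\,d(\varepsilon)$. Then*
$$\lambda_2\sup_x|f_{\widehat{\mathcal A}}(x)-f_{\mathcal A^\star}(x)|^2\le J(\widehat{\mathcal A})-J(\mathcal A^\star)\le(n+6\omega)\,\tau\varepsilon .$$

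The estimator $f_{\widehat{\mathcal A}}$ is non-negative and has integral exactly one. For a fixed problem, its uniform distance to $f_{\mathcal A^\star}$ is $O(e^{-c\sqrt{N/n}})$ with a dictionary of dimension at most $N$, where $c>0$ is absolute.

## 5 Conclusion

Under Assumption 3.2, joint kSoS problems with integral terms keep a finite representation, with equivalent kernels in place of the original one. The cost of fixing the dictionary in advance is a factor $\log^{2m}(1/\varepsilon)$ in its size, and this factor is optimal.

Some limitations remain. Building a dictionary requires resolvents of the operators $W_t$, and parts (ii) and (iii) of Theorem 3.2 also require spectral projections. We have not analyzed the cost of these operations. The lower bounds concern $\varepsilon\to0$ for a fixed sample, so smaller dictionaries may exist at moderate accuracy. The optimal constant for $m\ge2$ is left open.

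## 6 Proofs

### 6.1 Notations

Let $P$ be the orthogonal projection on $\mathcal H_n$. A PSD operator of rank at most $r$ can be written $\mathcal A=CC^*$ with $C:\mathbb R^r\to\mathcal H$. We set
$$\mathcal D(C)=\{D:\mathbb R^r\to\mathcal H:\ PD=PC,\ D^*D\preceq C^*C\},\qquad F_j(D)=\operatorname{Tr}(D^*W_jD),$$
and we write $F=(F_1,\dots,F_m)$ and $F_\theta=\sum_j\theta_jF_j$.

For $D\in\mathcal D(C)$, the operator $\mathcal B=DD^*$ satisfies the first two conditions of (4), and $\mathcal I_j(\mathcal B)=F_j(D)$. The set $\mathcal D(C)$ is convex, closed and bounded, hence weakly compact. Each $F_j$ is weakly continuous on it because $W_j$ is compact.

When the $W_j$ are PSD and $t\in\mathbb R^m_+$, we put
$$|t|=\sum_jt_j,\qquad\mathcal R_t=(\mathrm{Id}+W_t)^{-1},\qquad\|u\|_t^2=\|u\|^2+\langle u,W_tu\rangle .$$
We write $\langle\cdot,\cdot\rangle_t$ and $\operatorname{dist}_t$ for the associated inner product and distance.

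### 6.2 Representer theorem

**Proof of Theorem 3.1.**

*First step: existence.* For a bounded PSD operator define
$$\sigma_a(\mathcal A)=\sup_{\dim V=a}\ \min_{u\in V,\ \|u\|=1}\langle u,\mathcal Au\rangle,\qquad\overline\Omega(\mathcal A)=\sum_{a\ge1}h(\sigma_a(\mathcal A)),$$
with $\sigma_a=0$ for $a>\dim\mathcal H$. Each $\sigma_a$ is a supremum of functions that are continuous in the weak operator topology. Hence $\sigma_a$ and $\overline\Omega$ are lower semi-continuous in this topology.

We have $\overline\Omega=\Omega$ on compact operators, and $\overline\Omega\le\Omega$ in general. To see the inequality, let $\mathcal A$ have an eigenbasis and let $\eta>0$. For each $a\le\dim\mathcal H$, at least $a$ eigenvalues exceed $\sigma_a(\mathcal A)-\eta$. Choosing distinct ones successively gives $\sum_{a\le r}h((\sigma_a(\mathcal A)-\eta)_+)\le\Omega(\mathcal A)$. Let $\eta\to0$, using lower semi-continuity of $h$, and then let $r\to\infty$.

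Take a minimizing sequence. For each index $s$ in case (a), replace $\mathcal A$ by
$$\mathcal A'=\mathcal A^{1/2}\,\Pi\,\mathcal A^{1/2}, \tag{6}$$
where $\Pi$ is the projection on $\mathcal A^{1/2}\mathcal H_n$. This operator has the same evaluations, has rank at most $n$, and satisfies $\mathcal A'\preceq\mathcal A$. So $J$ does not increase.

The sequence is bounded. Along a subsequence, the functions converge weakly and the operators converge in the weak operator topology. All arguments of $L$ converge, since the $W_{sj}$ are trace class. With $\overline\Omega_s$ in place of $\Omega_s$, the objective at the limit is therefore at most $\inf J$.

In case (a) the limit operator has $\sigma_{n+1}=0$. In case (b), $h>0$ on $(0,\infty)$ and $\overline\Omega$ is finite at the limit, so $\sigma_a\to0$. In both cases the operator is compact, and the limit minimizes $J$. Projecting each $g_l$ on the span of its sample features preserves optimality.

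*Second step: finite rank in case (b).* Suppose that an optimal operator is $\mathcal A=\sum_{a\ge1}\sigma_ae_a\otimes e_a$, with all $\sigma_a>0$ and $(e_a)$ orthonormal. Let $\mathcal M$ be the linear map that sends a self-adjoint operator to its $n$ evaluations and $m$ integrals. Let $\mathcal S_r$ be the space of self-adjoint operators with range in $\operatorname{span}(e_1,\dots,e_r)$.

The subspaces $\mathcal M(\mathcal S_r)\subset\mathbb R^{n+m}$ increase with $r$, so they are constant from some $r_0$ on. Since $e_a\to0$ weakly, $\mathcal M(e_a\otimes e_a)\to0$. A linear right inverse of $\mathcal M:\mathcal S_{r_0}\to\mathcal M(\mathcal S_{r_0})$ therefore provides $\Delta_a\in\mathcal S_{r_0}$ with
$$\mathcal M(\Delta_a)=\mathcal M(e_a\otimes e_a),\qquad\|\Delta_a\|\to0 .$$

For large $a$, the operator $\mathcal A-\sigma_ae_a\otimes e_a+\sigma_a\Delta_a$ is PSD and has the same image under $\mathcal M$ as $\mathcal A$. The eigenvalue $\sigma_a$ has been removed, the first $r_0$ eigenvalues have moved by at most $\sigma_a\|\Delta_a\|$, and the others are unchanged. As $h$ is Lipschitz near $\sigma_1,\dots,\sigma_{r_0}$, the penalty changes by at most $-h(\sigma_a)+o(\sigma_a)$. By (b) this is negative for large $a$, which contradicts optimality.

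*Third step: choice of a factor.* Write the optimal operator as $CC^*$, with $r\le n$ in case (a). If $m=0$, replace $C$ by $PC$ and stop.

Let $m\ge1$. For $D\in\mathcal D(C)$ put $Z=(\mathrm{Id}-P)D$. Then $PC+TZ\in\mathcal D(C)$ for every contraction $T$ of $\mathcal H_n^\perp$. We claim that $D\in\mathcal D(C)$ and $\theta\ne0$ can be chosen so that $DD^*$ is optimal and, with $G=(\mathrm{Id}-P)W_\theta D$,
$$ZG^*\ \text{is self-adjoint.} \tag{7}$$
In case (a) we also obtain $\theta\ge0$ and $ZG^*\preceq0$.

In case (b), let $D$ minimize $\|Z\|_F$ on the weakly compact set $\{D\in\mathcal D(C):F(D)=F(C)\}$. If $Z=0$, any $\theta$ will do. Otherwise consider the linear map
$$X\mapsto\big(\operatorname{Tr}(D^*W_jXZ)\big)_{j\le m}$$
on bounded skew-adjoint operators of $\mathcal H_n^\perp$. Suppose that it sends some $X_1,\dots,X_m$ to a basis of $\mathbb R^m$. By the implicit function theorem, the equation
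$$F\big(PC+(1-\delta)e^{\sum_j\xi_jX_j}Z\big)=F(C)$$
then has a solution $\xi$ for small $\delta>0$. This contradicts the minimality of $\|Z\|_F$. Hence some $\theta\ne0$ satisfies $\operatorname{Tr}(XZG^*)=0$ for all skew-adjoint $X$, which is (7).

In case (a), let $D$ minimize $\max_j(F_j(D)-F_j(C))$ on $\mathcal D(C)$. The minimum $\eta$ is at most $0$, so $DD^*$ is optimal. The $F_j$ are convex, so the set $F(\mathcal D(C))-F(C)+\mathbb R_+^m$ is convex, and it is disjoint from $(-\infty,\eta)^m$. Separation gives $\theta\ge0$ with $|\theta|=1$ such that
$$F_\theta(D')-F_\theta(C)\ge\eta\ge F_\theta(D)-F_\theta(C)\qquad\text{for all }D'\in\mathcal D(C).$$
Thus $D$ minimizes $F_\theta$. If $X+X^*\preceq0$, then $e^{\delta X}$ is a contraction for $\delta\ge0$. Differentiating $F_\theta(PC+e^{\delta X}Z)$ at $0$ gives $\operatorname{Tr}(XZG^*)\ge0$. Skew-adjoint $X$ yield (7), and $X=-z\otimes z$ yields $ZG^*\preceq0$.

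*Fourth step: the equations.* Let $Z^\dagger$ be the pseudo-inverse of $Z$, and put $\Lambda=-Z^\dagger(ZG^*)(Z^\dagger)^*$. This matrix is symmetric, has range in $Y=(\ker Z)^\perp$, and is PSD in case (a). By (7),
$$Z\Lambda=-ZG^*(Z^\dagger)^*=-GZ^*(Z^\dagger)^*,$$
and $Z^*(Z^\dagger)^*$ is the projection on $Y$.

Choose an orthonormal basis $(e_a)$ of $\mathbb R^r$ made of vectors of $\ker Z$ and of eigenvectors of $\Lambda$ in $Y$. With $u_a=De_a$ we have $DD^*=\sum_au_a\otimes u_a$. If $e_a\in\ker Z$, then $u_a\in\mathcal H_n$. If $e_a\in Y$ has eigenvalue $\mu_a$, then $Ge_a+\mu_aZe_a=0$, which is (3). Applying these replacements to $s=1,\dots,q$ in turn completes the proof. □

**Proof of Proposition 3.1.** Let $\mathcal A$ have finite rank. Since $W$ has infinite rank, there is a unit vector $u$ orthogonal to $\mathcal H_n$ and to the range of $\mathcal A$ with $\langle u,Wu\rangle>0$. Adding $\sigma u\otimes u$ preserves the evaluations and changes the objective by
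$$h(\sigma)-\sigma e^{-\mathcal I(\mathcal A)}\langle u,Wu\rangle+O(\sigma^2).$$
This is negative for suitable small $\sigma$. □

### 6.3 Construction of dictionaries

The two lemmas below, and the constructions for parts (i) and (ii), use only that $\mathcal H_n$ is a subspace of dimension at most $n$ and that $0\preceq W_j\preceq\mathrm{Id}$. We will also apply them to other such data.

Say that a finite-dimensional space $E\supset\mathcal H_n$ has *property* (S) if, for all $u\in\mathcal H$ and $t\in\mathbb R_+^m$, there is $v\in E$ with
$$Pv=Pu,\qquad\|v\|_t^2\le\|u\|_t^2+\varepsilon|t|\,\|u\|^2. \tag{S}$$
For $t=0$ one can always take $v=Pu$.

**Lemma 6.1.** *If $E$ has property (S), then for every $C:\mathbb R^r\to\mathcal H$ there is $D\in\mathcal D(C)$ with range in $E$ such that $F_j(D)\le F_j(C)+\varepsilon\|C\|_F^2$ for all $j$. In particular, $E$ is an $\varepsilon$-dictionary.*

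*Proof.* Call $D:\mathbb R^r\to E$ admissible if $PD=PC$. Consider the set of pairs $(D^*D+S,\,F(D)+y)$ with $D$ admissible, $S\succeq0$ and $y\in\mathbb R_+^m$. It is convex, because $D\mapsto D^*D$ is convex for the PSD order and the $F_j$ are convex. It is closed, because a bound on the first component bounds $D$ in a finite-dimensional space.

Suppose that it does not contain $(C^*C,(F_j(C)+\varepsilon\|C\|_F^2)_j)$. Strict separation gives $\Lambda\succeq0$ and $\theta\ge0$ with
$$\inf_{D\text{ admissible}}\big[\operatorname{Tr}(\Lambda D^*D)+F_\theta(D)\big]>\operatorname{Tr}(\Lambda C^*C)+F_\theta(C)+\varepsilon|\theta|\,\|C\|_F^2 .$$
Adding a small positive multiple of the identity to $\Lambda$ preserves this inequality, so we may assume $\Lambda\succ0$.

Let $(e_a)$ be an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\mu_a$. Apply (S) to $u=Ce_a$ and $t=\theta/\mu_a$, and define $De_a$ to be the resulting $v$. Then $D$ is admissible. Multiplying the inequalities (S) by $\mu_a$ and summing over $a$ contradicts the last display. □

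**Lemma 6.2.** *Let $\delta_t$ be the supremum of $\operatorname{dist}_t(z,E)$ over $z\in\mathcal R_t\mathcal H_n$ with $\|z\|_t\le1$. If $\delta_t<1$, then for every $u$ there is $v\in E$ with $Pv=Pu$ and*
$$\|v\|_t^2-\|u\|_t^2\le\frac{\delta_t^2}{1-\delta_t^2}\|u\|_t^2. \tag{8}$$

*Proof.* We work with $\langle\cdot,\cdot\rangle_t$. Let $Q$ be the projection on $U=\mathcal R_t\mathcal H_n$. Since $\langle v,\mathcal R_ty\rangle_t=\langle v,y\rangle$, the condition $Pv=Pu$ is equivalent to $Qv=Qu$. The adjoint of $Q|_E:E\to U$ is the projection from $U$ to $E$, which is bounded below by $(1-\delta_t^2)^{1/2}$. So $Q|_E$ has a right inverse of norm at most $(1-\delta_t^2)^{-1/2}$. Apply it to $Qu$. □

**Proof of Theorem 3.2(i).** Since $(1+t_j)W_j\preceq\mathrm{Id}+W_t$, we have $\|\mathcal R_t^{1/2}W_j\mathcal R_t^{1/2}\|\le(1+t_j)^{-1}$. Hence
$$\|\partial_{t_j}^d\mathcal R_t\|=d!\,\|(\mathcal R_tW_j)^d\mathcal R_t\|\le d!\,(1+t_j)^{-d}.$$

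Cover $[0,2/\varepsilon]$ by the intervals $[2^b-1,2^{b+1}-1]$ with $0\le b<\lceil\log_2(3/\varepsilon)\rceil$, and place $d$ Chebyshev nodes in each. Let $\Theta$ consist of the origin and the $m$-fold product of this set of nodes. Let $E=\sum_{t\in\Theta}\mathcal R_t\mathcal H_n$, which is the span in the statement.

The Chebyshev remainder formula, applied to matrix coefficients, shows that interpolating $\mathcal R_t$ in one variable gives an error of at most $2\cdot4^{-d}$ in operator norm. The Lebesgue constant is at most $d$. By telescoping, tensor interpolation on each box gives an error of at most $2md^{m-1}4^{-d}$. Choose $d=O_m(\ell)$ so that this is at most $\varepsilon^2/9$. Then $|\Theta|=O_m(\ell^{2m})$.

By Lemma 6.1 it remains to verify (S). We use $\|u\|_t^2\le(1+|t|)\|u\|^2$ and distinguish three ranges.

- Let $|t|\le\varepsilon/2$. For $z=\mathcal R_ty$ with $y\in\mathcal H_n\subset E$, we have $z-y=-W_tz$, so $\delta_t\le|t|$. The right side of (8) is at most $|t|^2\|u\|^2/(1-|t|)\le\varepsilon|t|\|u\|^2$.

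- Let $\varepsilon/2\le|t|\le2/\varepsilon$. Since $\|y\|^2\le(1+|t|)\|\mathcal R_ty\|_t^2$, interpolation gives $\delta_t\le(1+|t|)\varepsilon^2/9\le\varepsilon/3$. The right side of (8) is at most $\frac{\varepsilon^2}8(1+|t|)\|u\|^2\le\frac\varepsilon2|t|\|u\|^2$.

- Let $|t|>2/\varepsilon$, and put $c=\varepsilon|t|/2>1$. The previous case, applied to $t/c$, gives $v\in E$ with $Pv=Pu$ and $\|v\|_{t/c}^2\le\|u\|_{t/c}^2+\|u\|^2$. Therefore $\|v\|_t^2\le c\|v\|_{t/c}^2\le\langle u,W_tu\rangle+\varepsilon|t|\|u\|^2$. □

**Proof of Theorem 3.2(ii).** We use the following bound of Zolotarev type. For $0<w_-<w_+$ and $d\ge1$, there are coprime real polynomials $p_1,p_2$ of degree at most $d$ such that $\rho=p_1/p_2$ satisfies
$$\frac{\sup_{[w_-,w_+]}|\rho|}{\inf_{(-\infty,0]}|\rho|}\le\zeta:=4\exp\Big(-\frac{\pi^2d}{\log(16w_+/w_-)}\Big). \tag{9}$$
Indeed, Beckermann and Townsend (2017, Corollary 3.2 and Theorem 3.3) give a real rational function with ratio at most $4\exp(-\pi^2d/\log(4\alpha))$ for the intervals $[1,\alpha]$ and $[-\alpha,-1]$. A real Möbius map carries our two intervals to these, with $(1+\alpha)^2/(4\alpha)=w_+/w_-$ by invariance of the cross-ratio. Thus $\alpha\le4w_+/w_-$, and (9) follows.

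Put $K=\lceil\sqrt\ell\rceil$ and $\eta=\ell/K$. Split $\mathcal H$ into the spectral subspaces $\mathcal H^0,\dots,\mathcal H^K$ of $W$ associated with $[0,\varepsilon]$ and with $(\varepsilon e^{(b-1)\eta},\varepsilon e^{b\eta}]$ for $1\le b\le K$. Let $V^b$ be the projection of $\mathcal H_n$ on $\mathcal H^b$.

It suffices to find $E^b\subset\mathcal H^b$ with property (S) relative to $V^b$. Then $E=\bigoplus_bE^b$ has property (S), because the inequalities add up and a vector of $\mathcal H^b$ orthogonal to $V^b$ is orthogonal to $\mathcal H_n$.

For $b=0$, take $E^0=V^0$ and let $v$ be the projection of $u$. Then $\|v\|_t^2\le(1+t\varepsilon)\|u\|^2$, as required.

For $b\ge1$, let $w_\pm$ be the endpoints of the $b$-th interval, and apply (9) with
$$d_b=\Big\lceil\frac{(\eta+\log16)(b\eta+\log64)}{2\pi^2}\Big\rceil .$$
This gives $4w_+\zeta^2\le\varepsilon$, and in particular $\zeta^2\le1/4$. Working in $\mathcal H^b$, let $E^b$ be the span of the vectors $W^ap_2(W)^{-1}y$ with $0\le a\le d_b$ and $y\in V^b$. It contains $V^b$.

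For $t>0$ and $\iota\in\{0,1\}$ define
$$\varrho(w)=(-tw)^\iota\,\frac{p_1(w)\,p_2(-1/t)}{p_2(w)\,p_1(-1/t)} .$$
The polynomial $p_2(1-\varrho)$ has degree at most $d_b+1$ and vanishes at $-1/t$, so it is divisible by $1+tw$. Hence $z-\varrho(W)z\in E^b$ for every $z\in\mathcal R_tV^b$. The two choices of $\iota$ give $\delta_t\le\zeta\min(1,tw_+)$. The right side of (8) is then at most
$$2\zeta^2\min(1,tw_+)^2(1+tw_+)\|u\|^2\le4\zeta^2tw_+\|u\|^2\le\varepsilon t\|u\|^2 .$$
This proves (S). Finally,
$$\frac{\dim E}n\le1+\sum_{b=1}^K(d_b+1)=\frac{\eta^2K^2}{4\pi^2}+O(\ell^{3/2})=\frac{\ell^2}{4\pi^2}+O(\ell^{3/2}),$$
and Lemma 6.1 concludes. □

**Proof of Theorem 3.2(iii).** We may assume $\dim\mathcal H>2r+n$. Let $\mathcal T$ be spanned by $2r+n$ leading eigenvectors of $W$, and let $w$ be the smallest of their eigenvalues. Then $W\succeq w\,\mathrm{Id}$ on $\mathcal T$ and $W\preceq w\,\mathrm{Id}$ on $\mathcal T^\perp$.

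Let $E_0$ be the space constructed in (ii). Let $E_1$ be the same construction in $\mathcal T^\perp$, for the operator $w\,\mathrm{Id}-W$ and the projection of $\mathcal H_n$ on $\mathcal T^\perp$. The space $E=E_0+\mathcal T+E_1$ has the announced dimension.

Fix $C:\mathbb R^r\to\mathcal H$ and put $\eta=\varepsilon\|C\|_F^2$. Lemma 6.1 gives $D_0\in\mathcal D(C)$ with range in $E_0$ and $F(D_0)\le F(C)+\eta$.

Next apply Lemma 6.1, with $E_1$, to the component of $C$ in $\mathcal T^\perp$, and keep its component in $\mathcal T$. This gives $D_1\in\mathcal D(C)$ with range in $\mathcal T+E_1$ and
$$\operatorname{Tr}D_1^*(w\,\mathrm{Id}-W)D_1\le\operatorname{Tr}C^*(w\,\mathrm{Id}-W)C+\eta .$$
With $\Gamma=C^*C-D_1^*D_1\succeq0$, this reads $F(D_1)+w\operatorname{Tr}\Gamma\ge F(C)-\eta$.

By a dimension count, there is an isometry $U:\mathbb R^r\to\mathcal T$ whose range is orthogonal to $\mathcal H_n$ and to the range of $D_1$. The operators $D_\pm=D_1\pm U\Gamma^{1/2}$ satisfy $PD_\pm=PC$ and $D_\pm^*D_\pm=C^*C$. The average of $F(D_+)$ and $F(D_-)$ is at least $F(D_1)+w\operatorname{Tr}\Gamma$. So one of them, say $D_2$, has $F(D_2)\ge F(C)-\eta$.

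Every point of the segment from $D_0$ to $D_2$ lies in $\mathcal D(C)$ and has range in $E$. By continuity, one of these points satisfies $|F(D)-F(C)|\le\eta$. □

### 6.4 Lower bounds

**Lemma 6.3.** *If $E$ is an $\varepsilon$-dictionary, $t\in\mathbb R^m_+$ and $z=\mathcal R_t\phi(x_i)$, then $\operatorname{dist}_t(z,E)^2\le\varepsilon|t|\,\|z\|^2$.*

*Proof.* We may assume $z\ne0$. Put $\alpha=\|z\|_t^2=z(x_i)$, $\eta=\varepsilon|t|\|z\|^2$ and $\delta=\operatorname{dist}_t(z,E)$. Apply (4) to $z\otimes z$ and write $\mathcal B=\sum_av_a\otimes v_a$ with $v_a\in E$. Then $\sum_av_a(x_i)^2=\alpha^2$ and $\sum_a\|v_a\|_t^2\le\alpha+\eta$. Moreover,
$$v_a(x_i)^2=\langle v_a,z\rangle_t^2\le(\alpha-\delta^2)\|v_a\|_t^2 .$$
Thus $\alpha^2\le(\alpha-\delta^2)(\alpha+\eta)$, which implies $\delta^2\le\eta$. □

**Proof of Theorem 3.3(i).** The upper bound is Theorem 3.2(ii). For the lower bound, let $E$ be an $\varepsilon$-dictionary. Choose $\Delta>0$ such that the intervals $[x_i-\Delta,x_i+\Delta]$ are disjoint and contained in $[0,1]$.

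*First step: reduction to exponentials.* The RKHS is $H^1(0,1)$ with
$$\|u\|^2=\tfrac12\int_0^1(u'^2+u^2)+\tfrac12\big(u(0)^2+u(1)^2\big).$$
Let $t>0$ and $\kappa=\sqrt{1+2t}$. The function $z=\mathcal R_t\phi(x_i)$ solves $-z''+\kappa^2z=2\delta_{x_i}$ with $z'(0)=z(0)$ and $z'(1)=-z(1)$. Therefore
$$\kappa z(y)=e^{-\kappa|y-x_i|}+b_0e^{-\kappa y}+b_1e^{-\kappa(1-y)},$$
where
$$b_0=\tfrac{\kappa-1}{\kappa+1}\big(e^{-\kappa x_i}+b_1e^{-\kappa}\big),\qquad b_1=\tfrac{\kappa-1}{\kappa+1}\big(e^{-\kappa(1-x_i)}+b_0e^{-\kappa}\big).$$
It follows that $|b_0|,|b_1|\le2e^{-\kappa\Delta}$ and $\|z\|^2\le z(x_i)\le5/\kappa$. Since $\|u\|_t^2\ge t\|u\|_{L^2}^2$, Lemma 6.3 gives
$$\operatorname{dist}_{L^2}(\kappa^{3/2}z,E)\le\sqrt{5\varepsilon}\,\kappa .$$

Apply the contraction $u\mapsto(u(x_i+\cdot)\mathbf 1_{[-\Delta,\Delta]})_{i\le n}$ from $L^2(0,1)$ to $L^2(\mathbb R)^n$, and call $E'$ the image of $E$. Let $e_{i,\kappa}$ be the unit vector whose $i$-th component is $\sqrt\kappa\,e^{-\kappa|y|}$ and whose other components vanish. The image of $\kappa^{3/2}z$ is within $O(\sqrt\kappa\,e^{-\kappa\Delta})$ of $e_{i,\kappa}$. For small $\varepsilon$ and all $\kappa\ge\ell^2$, we conclude that
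$$\operatorname{dist}(e_{i,\kappa},E')\le4\sqrt\varepsilon\,\kappa. \tag{10}$$

*Second step: a separated family.* Set
$$M=\Big\lfloor\frac{(\ell/2-5\log\ell)^2}{\pi^2}\Big\rfloor,\qquad\kappa_a=\varepsilon^{-1/2}\ell^{-3}e^{-\pi\sqrt a}\quad(1\le a\le M),$$
so that $\kappa_a\ge\ell^2$ for small $\varepsilon$. Vectors $e_{i,\kappa_a}$ with different $i$ are orthogonal. For fixed $i$, their Gram matrix has entries $2\sqrt{\kappa_a\kappa_b}/(\kappa_a+\kappa_b)$. By Cauchy's determinant formula, the distance from $e_{i,\kappa_a}$ to the span of all the others is
$$d_a=\prod_{b\ne a}\frac{|\kappa_a-\kappa_b|}{\kappa_a+\kappa_b}.$$

Let $\psi(v)=-\log\tanh(v/2)=2\sum_{j\text{ odd}}e^{-jv}/j$. This function is decreasing, with $\int_0^\infty\psi=\pi^2/4$ and $\int_0^\infty v\psi(v)\,dv=2\sum_{j\text{ odd}}j^{-3}\le\pi^2/4$. Comparing the sum with an integral on each side of $a$ gives
$$-\log d_a=\sum_{b\ne a}\psi\big(\pi|\sqrt a-\sqrt b|\big)\le\int_0^\infty\psi\big(\pi|\sqrt a-\sqrt y|\big)\,dy\le\frac4{\pi^2}\int_0^\infty(\pi\sqrt a+v)\psi(v)\,dv\le\pi\sqrt a+1 .$$
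By (10), there are thus $v_{ia}\in E'$ with $\|v_{ia}-e_{i,\kappa_a}\|\le4e\,\ell^{-3}d_a$.

Suppose that $\sum c_{ia}v_{ia}=0$, and put $c=\max_{i,a}|c_{ia}|d_a$. Then
$$c\le\Big\|\sum_{i,a}c_{ia}e_{i,\kappa_a}\Big\|\le4e\,nM\ell^{-3}c .$$
Since $M\le\ell^2$, this forces $c=0$ for small $\varepsilon$. The $v_{ia}$ are therefore independent, and $\dim E\ge nM=(1+o(1))\,n\ell^2/(4\pi^2)$. □

**Proof of Theorem 3.3(ii).** Here $C$ denotes constants that depend only on $m$ and may change from line to line.

*First step: the example.* Consider the triples $(i,b,w)$ with $1\le i\le n$, $b\ge1$ and $w\in\{2^{-b},2\cdot2^{-b},\dots,1\}^m$. Let $\mathcal H$ be the space of square-summable families on these triples, let $\mathcal X$ be its unit ball, and let $k$ be the linear kernel.

The sample point $x_i$ has entries $2^{-(m+1)b/2}$ at the triples with first index $i$, and zero elsewhere, so $\|x_i\|=1$. Put $\omega_b=2^{-(m+1)b}/n$. The measure $\nu_j$ gives mass $\omega_bw_j$ to the basis vector $(i,b,w)$. Its total mass is at most $1$, and $W_j$ is diagonal with entries $\omega_bw_j$.

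Let $E$ be an $\varepsilon$-dictionary, and fix $b=\lfloor\log_2(1/\varepsilon)/(m+4)\rfloor$. Take $\tau\in[1,\infty)^m$ and $t=\tau/\omega_b$. The vector $\mathcal R_tx_i$ has entry $2^{-(m+1)b/2}/(1+\tau\cdot w)$ at $(i,b,w)$. By Lemma 6.3, it lies within $(\varepsilon|\tau|/\omega_b)^{1/2}$ of $E$.

Keep only the entries of level $b$, multiply them by $2^{(m+1)b/2}$, and read them as step functions on the grid of $[0,1]^m$. This defines a map into $L^2([0,1]^m)^n$ of norm $2^{b/2}$. Let $E'$ be the image of $E$. The function $w\mapsto1/(1+\tau\cdot w)$, placed in any one of the $n$ components, is then at distance at most
$$|\tau|2^{-b}+\big(n\varepsilon|\tau|2^{(m+2)b}\big)^{1/2}\le3\sqrt n\,|\tau|\,\varepsilon^{1/(m+4)} \tag{11}$$
from $E'$.

*Second step: a convolution estimate.* Let $\alpha=1/(m+1)$ and
$$\chi(v)=\frac{e^{\alpha\sum_jv_j}}{1+\sum_je^{v_j}},\qquad v\in\mathbb R^m .$$
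The logarithm of $\chi(v)$ is at most the mean of $0,v_1,\dots,v_m$ minus their maximum, so $\chi(v)\le e^{-\alpha\|v\|_\infty}$. Dirichlet's integral gives
$$\int\chi(v)e^{\mathrm i\xi\cdot v}\,dv=\Gamma\Big(\alpha-\mathrm i\sum_j\xi_j\Big)\prod_j\Gamma(\alpha+\mathrm i\xi_j).$$
By Stirling's formula and the absence of zeros of $\Gamma$, the modulus of this transform is at least $e^{-CM}$ on $[-\pi M,\pi M]^m$, for every integer $M\ge1$.

For an integer $K\geq1$, put $S=[KM,(K+1)M]^m$ and $Y=[0,(2K+1)M]^m$. Let $\mathcal G$ be the space of functions supported on $S$ that are constant on the grid cubes of side $1/M$. It has dimension $M^{2m}$.

The Fourier transform of $\varphi\in\mathcal G$ is a trigonometric polynomial of period $2\pi M$ times the transform of one cube. On $[-\pi M,\pi M]^m$, the modulus of the second factor is at least $(2/\pi)^m$ times its value at $0$. By Parseval's identity, this box carries a fraction at least $(2/\pi)^{2m}$ of the energy of $\varphi$.

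Hence $T\varphi(y)=\int\chi(s-y)\varphi(s)\,ds$ satisfies $\|T\varphi\|_{L^2(\mathbb R^m)}\ge e^{-CM}\|\varphi\|_2$, with $C$ independent of $K$. For $y\notin Y$ and $s\in S$ we have $\|s-y\|_\infty\ge KM$, so Young's inequality gives $\|T\varphi\|_{L^2(Y^c)}\le Ce^{-\alpha KM/2}\|\varphi\|_2$. Fixing $K$ large enough in terms of $m$, we obtain
$$\|T\varphi\|_{L^2(Y)}\ge e^{-CM}\|\varphi\|_2\qquad(\varphi\in\mathcal G). \tag{12}$$

*Third step: dimension count.* The map sending $u$ to $y\mapsto e^{-\alpha\sum_jy_j}u(e^{-y_1},\dots,e^{-y_m})$ has norm at most $e^{CM}$ from $L^2([0,1]^m)$ to $L^2(Y)$. For $\tau_j=e^{s_j}$, it sends $1/(1+\tau\cdot w)$ to $e^{-\alpha\sum_js_j}\chi(s-\cdot)$. Let $E''\subset L^2(Y)^n$ be the image of $E'$. By (11), for each $s\in S$ the function $\chi(s-\cdot)$, placed in any component, is within $\sqrt n\,e^{CM}\varepsilon^{1/(m+4)}$ of $E''$.

If $\dim E<nM^{2m}$, there is a non-zero $\varphi\in\mathcal G^n$ such that $(T\varphi_i)_i$ is orthogonal to $E''$. The norm of this vector equals its distance to $E''$. Thus (12) and Minkowski's inequality give
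$$e^{-CM}\|\varphi\|_2\le\sqrt n\,e^{CM}\varepsilon^{1/(m+4)}\sum_i\|\varphi_i\|_1\le nM^{m/2}e^{CM}\varepsilon^{1/(m+4)}\|\varphi\|_2 .$$
This is impossible for $M=\lfloor c\,\ell\rfloor$, when $c>0$ is small in terms of $m$ and $\varepsilon$ is small. □

**Proof of Theorem 3.3(iii).** Let $M=\lfloor(12\varepsilon)^{-1/3}\rfloor$, and take the linear kernel on the unit ball of $\mathbb R^M$, with any sample. Let $\nu_1$ and $\nu_2$ give masses $\cos(a/M)/M$ and $\sin(a/M)/M$ to the basis vector $e_a$, for $1\le a\le M$.

Let $E$ be a two-sided $\varepsilon$-dictionary of order $1$, and let $\mathcal B$ correspond to $\mathcal A=e_a\otimes e_a$. Then $\operatorname{Tr}\mathcal B\le1$. Combine the two integrals with coefficients $M\cos(a/M)$ and $M\sin(a/M)$. Using $\cos x\le1-x^2/3$ on $[-1,1]$, we get
$$1-2M\varepsilon\le\sum_b\mathcal B_{bb}\cos\frac{a-b}M\le1-\frac{1-\mathcal B_{aa}}{3M^2}.$$
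Hence $\mathcal B_{aa}\ge1-6M^3\varepsilon\ge1/2$. The projection on $E$ dominates $\mathcal B$, so its $a$-th diagonal entry is at least $1/2$. Summing over $a$ gives $\dim E\ge M/2$. □

### 6.5 Dual formulation

**Proof of Proposition 3.2.** We use Fenchel–Rockafellar duality (Bauschke and Combettes 2017, Chapter 15). Let $G$ and $L$ be proper, convex and lower semi-continuous on Hilbert spaces, and let $T$ be bounded and linear. If $L$ is finite and continuous at a point of $T(\operatorname{dom}G)$, then
$$\inf\,(G+L\circ T)=\max_y\,\big[-G^*(T^*y)-L^*(-y)\big].$$

Apply this on the product of the spaces $\mathcal H^g_l$ and the spaces of self-adjoint Hilbert–Schmidt operators on the chosen subspaces. Let $G$ be the sum of the penalties, with value $+\infty$ outside the PSD cones, and let $T$ give the arguments of $L$. For $y=(\beta,\alpha,-\theta)$, the components of $T^*y$ are $\sum_i\beta_{li}k_l^g(\cdot,x_i)$ and $M_s$.

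The ridge part of $G^*$ is obtained by completing the square. For an operator part, take an eigenbasis of $M_s$ with eigenvalues $\mu_a$. In this basis,
$$\operatorname{Tr}(M_s\mathcal A)-\Omega_s(\mathcal A)\le\sum_a\big[(\mu_a-\lambda_{s1})\mathcal A_{aa}-\lambda_{s2}\mathcal A_{aa}^2\big]\le\sum_a\frac{(\mu_a-\lambda_{s1})_+^2}{4\lambda_{s2}},$$
with equality exactly at $\mathcal A=[M_s-\lambda_{s1}\mathrm{Id}]_+/(2\lambda_{s2})$. This gives the dual problem.

The primal problem is strongly convex, so it has a unique solution. As there is no duality gap, this solution attains the supremum defining $G^*(T^*y)$ at any dual maximizer $y$. The recovery formulas follow. □

### 6.6 Specific learning problems

**Proof of Proposition 4.1.** The first inequality is immediate. For the second, take any $(g,\mathcal A)$ with finite objective. Reduce $\mathcal A$ to finite rank by (6), and then apply (4). The objective increases by at most $b\varepsilon\operatorname{Tr}\mathcal A$, which is the effect of replacing $\lambda_1$ by $\lambda_1+b\varepsilon$. □

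**Proof of Proposition 4.2.** We have $f_{\mathcal A}(x_i)\le\operatorname{Tr}\mathcal A\le\Omega(\mathcal A)/\lambda_1$. Together with $\log x\le x$, this gives
$$J(\mathcal A)\ge\tfrac12\Omega(\mathcal A)-n\log(2n/\lambda_1).$$
So $J$ is coercive and Theorem 3.1 applies in case (b). The solution is unique by strong convexity. The same bound gives $\Omega(\mathcal A^\star)\le\omega$ and $\operatorname{Tr}\mathcal A^\star\le\tau$.

To bound the rank, let $v$ be a unit vector in $\operatorname{ran}\mathcal A^\star\cap\mathcal H_n^\perp$, and put $w=\langle v,Wv\rangle$. For small $\delta>0$, the operator $(\mathcal A^\star-\delta\,v\otimes v)/(1-\delta w)$ is feasible. The derivative of its objective at $\delta=0$ is non-negative, so
$$0\le-nw+\lambda_1(w\operatorname{Tr}\mathcal A^\star-1)+2\lambda_2\big(w\|\mathcal A^\star\|_F^2-\langle v,\mathcal A^\star v\rangle\big)\le2\omega w-\lambda_1 .$$
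Thus $w\ge1/(2\tau)$. Since $\operatorname{Tr}W\le1$, the space $\operatorname{ran}\mathcal A^\star\cap\mathcal H_n^\perp$ has dimension at most $2\tau$. Hence $\operatorname{rank}\mathcal A^\star\le n+2\tau$.

Now let $\mathcal B$ be associated with $\mathcal A^\star$ by Theorem 3.2(iii), and put $c=\mathcal I(\mathcal B)$. Then $|c-1|\le\tau\varepsilon\le1/2$, and $\mathcal B/c$ is feasible for the restricted problem. Using $(1-x)^{-2}-1\le6x$ on $[0,1/2]$, we get
$$J(\widehat{\mathcal A})-J(\mathcal A^\star)\le n\log c+\big(\max(1,c^{-2})-1\big)\omega\le(n+6\omega)\,\tau\varepsilon .$$
Finally, strong convexity gives $\lambda_2\|\widehat{\mathcal A}-\mathcal A^\star\|_F^2\le J(\widehat{\mathcal A})-J(\mathcal A^\star)$. The uniform bound follows because $|f_{\widehat{\mathcal A}}(x)-f_{\mathcal A^\star}(x)|\le\|\widehat{\mathcal A}-\mathcal A^\star\|_F$ for every $x$. □
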